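# The cost of unsplit deliveries in inventory routing as a function of storage capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much the optimal cost of the inventory routing problem (IRP) can increase when split deliveries are forbidden, assuming symmetric metric travel costs and at least as many vehicles as customers. Dinh, Archetti and Bertazzi proved that the worst-case ratio is 2 if no maximum inventory level exceeds the vehicle capacity $Q$, and that it is unbounded otherwise. We sharpen both statements. When all maximum inventory levels are at most $\alpha Q$, the worst-case ratio is exactly $7/4$ for $1/3<\alpha\le 1/2$, exactly $8/5$ for $1/4<\alpha\le 1/3$, and exactly $3/2$ for every $0<\alpha\le 1/5$. For $1/5<\alpha\le 1/4$ we place it between $3/2$ and $25/16$. These results hold under both the maximum-level and the order-up-to-level policies. Under the maximum-level policy, we also allow customers whose maximum level exceeds $Q$, provided that their demand per period is at most $Q$ and their holding cost is at least that of the supplier. The worst-case ratio is then between $7/3$ and 3.

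**KEYWORDS**

inventory routing problems, split deliveries, storage capacity, vehicle routing, worst-case analysis

## 1 | INTRODUCTION

In the inventory routing problem (IRP), a supplier decides when to replenish its customers, how much to send and which routes to use, so as to minimize holding and travel costs over a time horizon. It is usually required that a customer meet at most one vehicle per period. Dropping this requirement, that is, allowing split deliveries, may lower the cost, but it complicates operations. It is therefore useful to know from the data of an instance how large the saving can be.

The question was first studied for the vehicle routing problem (VRP). Dror and Trudeau [4, 5] introduced split deliveries and showed that cycles of routes linked by split customers can be eliminated. Archetti et al. [1] proved that forbidding splits at most doubles the optimal cost and that this bound is tight. They also obtained the factor $3/2$ for discrete demands and a very small vehicle capacity, a setting in which every demand is a large fraction of a load. The experiments in [2] indicate that the saving is greatest when demands are slightly above half a load.

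For demands of at most a fraction $\alpha$ of a load, the standard tool is tour partitioning [6, 7]. It gives an unsplit solution that costs at most a traveling salesman tour plus $1/(1-\alpha)$ times the radial lower bound. Comparing each term with the split optimum yields the factor $1+1/(1-\alpha)$, which exceeds 2. Recent approximation algorithms, such as [8, 9], measure their cost against the unsplit optimum and thus answer a different question.

The work closest to ours is by Dinh et al. [3]. Let $Q$ be the vehicle capacity and $U_i$ the maximum inventory level of customer $i$. Their Theorem 1 states that the ratio between the unsplit and split optima of the IRP is at most 2 if $U_i\le Q$ for all $i$, that this is tight, and that the ratio is unbounded without this assumption. Their tight instance has $U_i$ just above $Q/2$. In their unbounded instance, holding stock is more expensive at the supplier than at the customers. We show that neither feature can be dispensed with. To our knowledge, no factor below 2 was known for general small demands, even in the VRP.

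Our contributions, for symmetric metric costs and at least as many vehicles as customers, are the following.

- We lower the factor 2 to $7/4$, $8/5$, $25/16$ and $3/2$ when all $U_i$ are at most $Q/2$, $Q/3$, $Q/4$ and $Q/5$, respectively.
- We prove that $7/4$ and $8/5$ are tight, and that $3/2$ is tight however small the ratios $U_i/Q$ are. We do not know whether $25/16$ is tight.
- We obtain these results for the maximum-level (ML) and order-up-to-level (OU) policies, and for the VRP.
- Under the ML policy, we prove the factor 3 for arbitrary $U_i$, provided that each customer with $U_i>Q$ consumes at most $Q$ per period and has a holding cost at least that of the supplier. No factor below $7/3$ is valid for this class.

Section 2 describes the problem. Section 3 shows how to remove the splits of a single period. Section 4 contains the worst-case analysis of the IRP, and Section 5 concludes.

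## 2 | PROBLEM DESCRIPTION

We use the model of [3]. Node 0 is the supplier (the depot), $N'=\{1,\dots,n\}$ is the set of customers, and $T=\{1,\dots,H\}$ is the set of periods. The travel costs $c_{ij}\ge0$ are symmetric and satisfy the triangle inequality. Node $i$ has a unit holding cost $h_i\ge0$ and an initial inventory $I_i^0\ge0$. In period $t$, the supplier receives $r_{0t}$ units and customer $i$ consumes $r_{it}$ units.

A solution specifies quantities $q_{it}\ge 0$ such that, for all $i\in N'$ and $t\in T$,

$$I_0^t=I_0^{t-1}+r_{0t}-\sum_{j\in N'}q_{jt}\ge0,\qquad I_i^t=I_i^{t-1}+q_{it}-r_{it}\ge0,\qquad I_i^{t-1}+q_{it}\le U_i. \tag{1}$$

It also specifies, for each period, routes from and to the depot that deliver these quantities. Each route uses one vehicle and carries at most $Q$. The cost is $\sum_{t\in T}\sum_{i=0}^n h_iI_i^t$ plus the total length of the routes. As in the worst-case analysis of [3], at least $n$ vehicles are available. Hence the fleet size never restricts an unsplit solution.

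Constraints (1) define the ML policy. The OU policy also requires $I_i^{t-1}+q_{it}=U_i$ whenever $i$ is visited in period $t$. With split deliveries (SP), several routes of a period may visit the same customer. With unsplit deliveries (US), at most one may. We denote the optimal costs by $z^{\text{ML-SP}}$, $z^{\text{ML-US}}$, $z^{\text{OU-SP}}$ and $z^{\text{OU-US}}$, and we consider instances whose split optimum exists and is positive.

We often describe a route as a closed walk through the depot that serves only some of the customers it passes. Skipping the other customers gives an ordinary route that is no longer.

## 3 | SINGLE-PERIOD BOUNDS

In this section we fix one period and a split solution of total length $L$. Let $d_i$ be the total quantity it delivers to customer $i$, and ignore the customers with $d_i=0$. For a set $X$ of customers, let $d(X)=\sum_{i\in X}d_i$. Our aim is to deliver the same quantities without splits.

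### 3.1 | The tree of shared customers

The first step is the cycle elimination argument of Dror and Trudeau [4, 5].

**Lemma 1.** *There is a family of routes of total length at most $L$ with the following properties.*

*(a) Each customer lies on exactly one route, and is called private, or on exactly two, and is called shared.*

*(b) The private customers of each route have total quantity at most $Q$.*

*(c) The multigraph whose vertices are the routes and whose edges are the shared customers is a forest.*

*Proof.* Consider the bipartite graph that joins each route to the customers to which it delivers a positive amount. If this graph has a cycle, alternately increase and decrease the amounts along the cycle by the same value, until one of them vanishes. The route loads and the quantities $d_i$ do not change. Repeat until the graph is a forest, and skip all visits with amount zero. A customer that now lies on a single route receives its whole quantity from it, which gives (b). Finally, for each customer on more than two routes, keep two visits and skip the others. ■

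We use only properties (a)–(c), so the routes of Lemma 1 need not have room for the shared customers. Routes without shared customers require no change. We treat each remaining component of the forest separately.

Root the component at a route $R_0$. Each shared customer $v$ then joins a parent route to a child route, which we call $R_v$. Distinct shared customers have distinct child routes. The route $R_v$ consists of two paths from $v$ to the depot, which we call its *arms* and direct away from $v$. We regard $R_0$ as a single arm, directed from the depot to the depot.

Cut all arms at the shared customers, and call the pieces *segments*. Private customers lie in the interior of segments. Use a separate copy of the depot for the start of $R_0$ and for the end of each arm. The segments then form a rooted tree $\mathcal T$, because they are obtained from the path $R_0$ by repeatedly attaching two new paths at a shared customer. This tree has the following properties.

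- The root and the leaves are copies of the depot. The other vertices are the shared customers.
- One segment $e_0$ leaves the root, and it ends at a shared customer $v_0$.
- Each shared customer $v$ has one incoming segment and three outgoing segments. The segments $e_1(v)$ and $e_2(v)$ begin the first and second arms of $R_v$. The segment $e_3(v)$ continues the arm on which $v$ is entered.

The total length of the segments equals that of the routes in the component. Moreover, every path in $\mathcal T$ between two copies of the depot can be used as a route.

### 3.2 | Quantities of at most Q/k

Our first construction keeps the private customers on their routes and serves the shared customers by additional paths of $\mathcal T$. For an integer $k\ge1$, let

$$k_1=\left\lceil \frac{k-1}{2}\right\rceil,\qquad k_2=\left\lfloor \frac{k-1}{2}\right\rfloor,\qquad \beta_k=\Big(1+\sum_{i=1}^{k_1}3^{-i}+\sum_{i=1}^{k_2}3^{-i}\Big)^{-1}.$$

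Then $\beta_1=1$, $\beta_2=3/4$, $\beta_3=3/5$ and $\beta_4=9/16$. Also, $\beta_k>1/2$ for all $k$.

**Lemma 2.** *If $d_i\le Q/k$ for all $i$, there is an unsplit solution of length at most $(1+\beta_k)L$.*

*Proof.* Write $\beta=\beta_k$, and define

$$\pi_0=\beta,\qquad \pi_r=\beta\sum_{j\in\{1,2\}:\,k_j\ge r}3^{\,r-k_j-1}\quad(r\ge1).$$

By the definition of $\beta$, these numbers sum to 1. They also satisfy

$$\pi_r=\tfrac13\,\pi_{r+1}+\tfrac13\,\pi_0\,\big|\{j:k_j=r\}\big|\qquad(r\ge1). \tag{2}$$

We generate the additional routes with random *walkers* that move down $\mathcal T$ until they reach a leaf. Each walker has a counter, and it is *active* while its counter is positive.

First draw $r$ from the distribution $\pi$. If $r>0$, a walker with counter $r$ starts along $e_0$, and its path from the root to a leaf is an additional route. Then process the shared customers from the root downward. At customer $v$, proceed as follows.

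1. If an active walker arrives, its route serves $v$ and its counter decreases by one.
2. Otherwise, a new route serves $v$. Two new walkers, with counters $k_1$ and $k_2$, leave $v$ along a uniformly random ordered pair of distinct outgoing segments. The new route is the union of their paths.
3. In both cases, every walker that arrived at $v$ continues along a uniformly random outgoing segment.

By induction, each segment carries at most one active walker. Every shared customer is served exactly once. Every additional route serves at most $1+k_1+k_2=k$ customers, so it is feasible.

Define the *label* of a segment as the counter of its active walker, or 0 if it has none. We claim that, on every segment, the label has distribution $\pi$ and the expected number of walkers is at most $\beta$.

The claim holds for $e_0$, since $1-\beta\le\beta$. Suppose that it holds for the segment entering $v$, and fix a segment leaving $v$. The probability that its label equals $r\ge1$ is the right-hand side of (2), so the label has distribution $\pi$. New walkers start at $v$ with probability $\pi_0=\beta$. Hence the expected number of walkers on the segment is at most $(\beta+2\beta)/3=\beta$. This proves the claim.

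Summing over all segments and components, the additional routes have expected length at most $\beta L$. Some outcome has length at most this value. Adding the routes of Lemma 1, which serve the private customers, completes the proof. ■

### 3.3 | Quantities of at most Q/5

The factor in Lemma 2 always exceeds $3/2$. To reach $3/2$, we also move private customers. A route hands a few of them to additional routes and uses the room gained to serve one shared customer.

**Lemma 3.** *If $d_i\le Q/5$ for all $i$, there is an unsplit solution of length at most $3L/2$.*

*Proof.* Let $a=Q/5$ and consider one component. We construct two unsplit solutions that together use each segment at most three times.

Number the arms of each $R_v$ so that the first arm contains at least half of the private quantity of $R_v$. Let $u_j(v)$ be the lower end of $e_j(v)$. Any instruction below concerning $u_j(v)$ is ignored if this vertex is a leaf.

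*Additional routes.* The *spine* of a vertex is the downward path from it that always follows the segment $e_2(\cdot)$, until it reaches a leaf. For a shared customer $v$, let $P_v$ consist of $e_1(v)$, $e_3(v)$ and the spines of $u_1(v)$ and $u_3(v)$. Let $P_0$ consist of $e_0$ and the spine of $v_0$. Each of these paths joins two copies of the depot.

These paths partition the segments. Indeed, every maximal path of segments of the form $e_2(\cdot)$ is preceded by a unique segment, which is either $e_0$ or of the form $e_1(\cdot)$ or $e_3(\cdot)$.

*Chains.* Process the shared customers from the root downward. If $v$ does not yet belong to a chain, it becomes the *head* of a new chain, defined as follows.

Let $w_0=v,w_1,\dots,w_\ell$ be the shared customers on the first arm of $R_v$, in order. The segments of this arm are $f_0=e_1(v)$ and $f_i=e_3(w_i)$ for $1\le i\le \ell$. Thus $f_i$ belongs to $P_{w_i}$ for every $i$.

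If the private quantity of $R_v$ is at most $4a$, set $X_v=\emptyset$ and $m_v=0$. Otherwise, the first arm has private quantity greater than $2a$. Hence the segments $f_i$ with $i$ of one of the two parities have private quantity greater than $a$. Scan the private customers on these segments downward, adding them to $X_v$ until $d(X_v)\ge a$. Let $m_v$ be the index of the segment that contains the last customer added. In both cases:

- (P1) $X_v$ meets only segments $f_i$ with $i\le m_v$ and $i\equiv m_v \pmod 2$;
- (P2) $d(X_v)<2a$, and the part of $X_v$ on any $f_i$ with $i<m_v$ has quantity less than $a$;
- (P3) the private customers of $R_v$ outside $X_v$ have total quantity at most $4a$.

The chain of $v$ is $(w_0,\dots,w_{m_v})$. A shared customer can be a non-head member of this chain only if its parent route is $R_v$, and in that case $v$ is processed before it. The chains therefore partition the shared customers.

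*Colors.* Define colors modulo 2 from the root downward. Set $\chi(0)=0$ and $\chi(v_0)=1$. For each shared customer $v$, set

$$\chi(u_1(v))=\chi(u_3(v))=\chi(v)+1,\qquad 
\chi(u_2(v))=\begin{cases}\chi(v)+m_v+1&\text{if $v$ is a head,}\\ \chi(v)&\text{otherwise.}\end{cases}$$

In particular, $\chi(w_i)=\chi(w_0)+i$ along every chain.

*The two solutions.* For $\gamma\in\{0,1\}$, solution $S_\gamma$ uses all routes of the component and all paths $P_v$ with $\chi(v)=\gamma$, where $v=0$ is allowed. A shared customer $u$ with $\chi(u)=\gamma$ is served by $P_u$. If $\chi(u)\ne\gamma$, exactly one of the following cases applies.

1. If $u=v_0$, then $\gamma=0$, and $P_0$ serves $u$.
2. If $u=u_1(v)$ or $u=u_3(v)$, then $\chi(v)=\gamma$, and $P_v$ serves $u$.
3. If $u=u_2(w_i)$ for a member $w_i$ of a chain with $i\ge1$, then $\chi(w_i)=\chi(u)\neq\gamma$, so $\chi(w_{i-1})=\gamma$. The path $P_{w_{i-1}}$ contains the spine of $w_i$, and hence $u$. It serves $u$.
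4. If $u=u_2(v)$ for a head $v$, then $R_v$ serves $u$, and each customer of $X_v$ on $f_i$ is moved to $P_{w_i}$. These paths belong to $S_\gamma$, because (P1) gives $\chi(w_i)=\chi(v)+m_v=\chi(u)+1=\gamma$.

All other private customers stay on their routes. Thus each customer is served by exactly one route.

*Capacity.* The load of an original route differs from its private quantity only in case 4. It is then at most $4a+a=Q$ by (P3). The path $P_0$ serves only $v_0$.

Any other additional route is $P_{w_i}$ for a unique chain $(w_0,\dots,w_m)$, with head $v=w_0$, and a unique index $i$. It serves $w_i$, $u_1(w_i)$ and $u_3(w_i)$, which together take at most $3a$. If $i<m$, it may also serve $u_2(w_{i+1})$ and the part of $X_v$ on $f_i$. If $i=m$, it may also serve only the part of $X_v$ on $f_m$. By (P2), the extra load is less than $2a$ in both cases. The total is therefore at most $5a=Q$.

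*Length.* Each segment is used once by an original route in each of $S_0$ and $S_1$. It is used by an additional route in exactly one of them. The shorter solution thus has at most $3/2$ times the length of the component. Summing over the components proves the lemma. ■

## 4 | WORST-CASE ANALYSIS

We begin with the ML policy. For $\alpha>0$, let $\rho(\alpha)$ be the supremum of $z^{\text{ML-US}}/z^{\text{ML-SP}}$ over the instances with $U_i\le\alpha Q$ for all $i\in N'$. The next theorem shows that the largest possible cost increase falls from 100% to 75%, then to 60%, and eventually to 50%, where it remains. The value 2, and unboundedness when $U_i/Q$ may grow, are due to [3].

**Theorem 1.** *The worst-case ratio satisfies*

$$\rho(\alpha)=\begin{cases}
3/2&\text{if }0<\alpha\le 1/5,\\
8/5&\text{if }1/4<\alpha\le 1/3,\\
7/4&\text{if }1/3<\alpha\le 1/2,\\
2&\text{if }1/2<\alpha\le 1,\\
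\infty&\text{if }\alpha>1.
\end{cases}$$

*If $1/5<\alpha\le1/4$, then $3/2\le\rho(\alpha)\le 25/16$.*

*Proof.* For the upper bounds we follow [3] in keeping the quantities of an optimal ML-SP solution and rerouting each period separately. This preserves (1) and the holding cost. If $\alpha\le1/k$, then (1) gives $q_{it}\le U_i\le Q/k$. For $k=1,2,3,4$, Lemma 2 multiplies the routing cost by at most $2$, $7/4$, $8/5$ and $25/16$, respectively. For $k=5$, Lemma 3 multiplies it by at most $3/2$. Since holding costs are nonnegative, the same factors apply to the total cost.

We now prove the lower bounds. The first two families of instances have the following data in common. Fix an integer $k\ge 1$ with $\alpha>1/(k+1)$ and an integer $m\ge2$. Let

$$d=\frac{Q+\eta}{k+1},$$

where $\eta>0$ is so small that $d\le\min\{\alpha,1\}\,Q$ and $3m\eta\le d$. Set $H=1$, $I_0^0=nd$, $r_{01}=0$, and let all holding costs be zero. Each customer has $I_i^0=0$ and $r_{i1}=U_i=d$. Then every customer must receive exactly $d$, and an unsplit route serves at most $k$ customers. The customers are placed at vertices of a graph, and travel costs are shortest-path distances.

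*The values 2, 7/4 and 8/5.* Let $k\in\{1,2,3\}$. The graph consists of the depot, a hub $p$ and sites $s_1,\dots,s_{2m}$. Each site is joined to the depot by an edge of length 1 and to the hub by an edge of length $k-1$. There are $k+1$ customers at each site and $m(k+1)-1$ customers at the hub.

With SP, send one full load directly to each site, leaving $\eta$ units to be delivered there. Then use the $m$ routes $(0,s_{2j-1},p,s_{2j},0)$. Each has length $2k$, completes two sites, and can deliver $Q-2\eta$ at the hub. This is enough, since the hub requires $m(Q+\eta)-d\le m(Q-2\eta)$. Hence $z^{\text{ML-SP}}\le 2m(k+2)$.

With US, a route serving a hub customer has length at least $2k$ and serves at most $k$ customers. We can therefore charge 2 units of its length to each customer it serves. Any other route, serving $j$ different sites, has length at least $2j$: the sites are at mutual distance 2 if $k\ge2$, and $j\le1$ if $k=1$. We charge 2 units of its length to each of these sites.

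Each hub customer receives a charge of 2. Each site needs at least two routes, so the site and its customers together receive at least 4. Therefore

$$\frac{z^{\text{ML-US}}}{z^{\text{ML-SP}}}\ge\frac{2\big(m(k+1)-1\big)+8m}{2m(k+2)}\to\frac{k+5}{k+2}\qquad\text{as }m\to\infty.$$

For $k=1,2,3$, the limit is $2$, $7/4$ and $8/5$.

*The value 3/2.* Let $k$ be any positive integer with $\alpha>1/(k+1)$. The graph has edges $\{0,s_j\}$ for $0\le j\le m$, and edges $\{s_{j-1},p_j\}$ and $\{p_j,s_j\}$ for $1\le j\le m$. All edges have length 1. There are $k$ customers at each $p_j$ and one customer at each of $s_1,\dots,s_{m-1}$.

With SP, use the routes $(0,s_{j-1},p_j,s_j,0)$ for $1\le j\le m$. Route $j$ delivers $(j-1)\eta$ at $s_{j-1}$, $kd$ at $p_j$ and, if $j<m$, $d-j\eta$ at $s_j$. Its load is at most $(k+1)d-\eta=Q$. Hence $z^{\text{ML-SP}}\le4m$.

With US, represent each route as a closed walk in the graph, and cut it into *trips* at every passage through the depot. Each trip serves at most $k$ customers. A trip that makes $\ell$ passages through $p$-vertices has length $2+2\ell$. If $\ell=0$, it has length 2 and serves at most one customer, located at an $s$-vertex.

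Form the bipartite incidence graph between the remaining trips and the $p$-vertices they pass. Consider a connected component with $g$ $p$-vertices and $\tau$ trips. It has at least $g+\tau-1$ edges, so its trips have total length at least

$$2\tau+2(g+\tau-1)=4\tau+2g-2.$$

The $p$-vertices of a trip have consecutive indices, and hence so do those of the component. Its trips therefore pass through at most $g+1$ $s$-vertices. They serve $gk$ customers at $p$-vertices, so $\tau\ge g$.

If $\tau=g$, the trips have no room for a customer at an $s$-vertex, and their length is at least $6g-2\ge4g$. If $\tau\ge g+1$, their length is at least $4g+2(g+1)$. In both cases, the length is at least $4g$ plus twice the number of customers served at $s$-vertices. Summing over the components and the trips with $\ell=0$, we obtain

$$\frac{z^{\text{ML-US}}}{z^{\text{ML-SP}}}\ge\frac{4m+2(m-1)}{4m}\to\frac32\qquad\text{as }m\to\infty.$$

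Thus $\rho(\alpha)\ge3/2$ for every $\alpha>0$.

*The case $\alpha>1$.* We use a one-period version of the example in [3]. There are two vehicles and one customer, with $c_{01}=1$, $I_1^0=0$, $r_{11}=Q$ and $h_1=0$. Let $U_1=I_0^0=\min\{\alpha,2\}\,Q$ and $r_{01}=0$. With SP, the whole stock can be shipped at cost 4. With US, at least $U_1-Q>0$ units remain at the supplier. The ratio tends to infinity as $h_0\to\infty$. ■

The same percentages apply to the OU policy.

**Theorem 2.** *For $0<\alpha\le1$, the statements of Theorem 1 also hold for the supremum of $z^{\text{OU-US}}/z^{\text{OU-SP}}$ over the instances with $U_i\le\alpha Q$ for all $i\in N'$.*

*Proof.* The rerouting preserves all quantities and visits only customers that receive a positive quantity. It therefore preserves the OU constraints. In the first two families of instances, $I_i^0=0$ and $r_{i1}=U_i$, so the ML and OU policies coincide. ■

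These two families have one period and no holding costs. Hence, for $\alpha\le 1$, the same values and bounds hold for the VRP with demands of at most $\alpha Q$.

Finally, we return to the ML policy and remove the restriction on $U_i$. The unbounded examples gain by moving stock out of an expensive warehouse at the supplier. The next theorem shows that, without this incentive and with demands that fit in one vehicle, the cost increase is at most 200%.

**Theorem 3.** *Suppose that every customer with $U_i>Q$ has $h_i\ge h_0$ and $r_{it}\le Q$ for all $t\in T$. Then ML-US is feasible and $z^{\text{ML-US}}\le3\,z^{\text{ML-SP}}$. No constant smaller than $7/3$ is valid for this class.*

*Proof.* Consider an optimal ML-SP solution with quantities $q_{it}$, inventories $I_i^t$ and total routing cost $L$. We postpone whatever exceeds one load. Set $b_{i0}=0$ and

$$x_{it}=\min\{Q,\;b_{i,t-1}+q_{it}\},\qquad b_{it}=b_{i,t-1}+q_{it}-x_{it}.$$

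If $U_i\le Q$, then $b_{it}=0$ for all $t$. Delivering $x_{it}$ instead of $q_{it}$ gives the inventories $J_i^t=I_i^t-b_{it}$ at the customers and $J_0^t=I_0^t+\sum_i b_{it}\ge 0$ at the supplier.

If $b_{it}=0$, then $J_i^t=I_i^t\ge0$. If $b_{it}>0$, then $x_{it}=Q\ge r_{it}$, so $J_i^t\ge J_i^{t-1}$. By induction, no stockout occurs. Moreover,

$$J_i^{t-1}+x_{it}=I_i^{t-1}+q_{it}-b_{it}\le U_i.$$

Thus (1) holds. The holding cost changes by $\sum_{i,t}(h_0-h_i)b_{it}\le0$.

Apply Lemma 1 to the original quantities in each period. Every shared customer $v$ has its own child route $R_v$, whose length is at least $2c_{0v}$. Hence

$$\sum_{t\in T}\ \sum_{v\text{ shared in period }t}2c_{0v}\le L. \tag{3}$$

We divide the deliveries with $x_{it}>0$ into four classes.

1. If $b_{i,t-1}=b_{it}=0$ and $i$ is private in period $t$, then $x_{it}=q_{it}$, and $i$ stays on its route. These routes cost at most $L$ in total.
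2. If $b_{it}>0$, then $x_{it}=Q$, and we use a direct trip. Customer $i$ has at most $\sum_t q_{it}/Q$ such deliveries, so their total cost is at most $\sum_{i,t}2c_{0i}q_{it}/Q\le L$. The last inequality is the radial bound [7]: a route carries at most $Q$ and has length at least $2c_{0i}$ for each customer $i$ it visits.
3. If $b_{i,t-1}=b_{it}=0$ and $i$ is shared in period $t$, we use a direct trip and charge it to the term of $(i,t)$ in (3).
4. If $b_{i,t-1}>0=b_{it}$, we also use a direct trip. Let $t'<t$ be the last period with $b_{i,t'-1}=0<b_{it'}$. Then $q_{it'}>Q$, so $i$ is shared in period $t'$ by Lemma 1(b). We charge the trip to the term of $(i,t')$ in (3).

No term of (3) is charged twice. Indeed, a pair charged in class 4 has $b_{it'}>0$, and it determines $t$ as the first later period with $b_{it}=0$. Classes 3 and 4 therefore cost at most $L$ together, and the total routing cost is at most $3L$.

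For the lower bound, take a hub $p$ and $6m$ sites $s_j$, each joined to the depot and to the hub by edges of length 1. Let $H=2$ and $\eta=Q/(8m)$. All holding costs and all initial customer inventories are zero, and the supplier initially holds the total demand. Each site has one customer, with demands $(\eta,0)$ and $U_i=\eta$. The hub has $2m$ customers, each with demands $(Q,\,Q/2+\eta)$ and $U_i=2Q$.

With SP, everything can be delivered in period 1. The total demand is $3mQ+8m\eta=(3m+1)Q$. It is carried by the $3m$ routes $(0,s_{2j-1},p,s_{2j},0)$ and one direct trip to the hub, at cost $12m+4$.

With US, each hub customer takes a whole vehicle in period 1, at a total cost of at least $8m$. The sites must then be served by other routes, at a cost of at least $12m$. In period 2, each hub customer needs more than $Q/2$. No two of them can share a vehicle, which adds at least $8m$. Therefore

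$$\frac{z^{\text{ML-US}}}{z^{\text{ML-SP}}}\ge\frac{28m}{12m+4}\to\frac73\qquad\text{as }m\to\infty.\qquad ■$$

## 5 | CONCLUSIONS

We related the worst-case cost of forbidding split deliveries to the ratio between storage capacity and vehicle capacity, for symmetric metric costs and a sufficient fleet. A cost increase close to 100% requires a customer that can store more than half a load. With storage of at most one half, one third or one fifth of a load, the worst-case increase is exactly 75%, 60% or 50%, respectively, under both replenishment policies. Smaller storage capacities give no further guarantee. Under the ML policy, large storage capacities cause only a bounded increase when the customers concerned consume at most one load per period and hold stock no more cheaply than the supplier.

Two constants remain undetermined. For $1/5<\alpha\le1/4$, the ratio $\rho(\alpha)$ lies between $3/2$ and $25/16$. For the class in Theorem 3, the worst-case ratio lies between $7/3$ and 3.
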